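\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sb}{\bar{\mathcal{S}}}
\newcommand{\Tb}{\bar{\mathcal{T}}}
\newcommand{\Sc}{\mathcal{S}^{\mathsf{c}}}
\newcommand{\Tc}{\mathcal{T}^{\mathsf{c}}}
\newcommand{\Jc}{\mathcal{J}^{\mathsf{c}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\Fb}{\textnormal{Fb}}
\newcommand{\CF}{C_{\textnormal{Fb}}}
\newcommand{\CN}{C_{\textnormal{NoFb}}}
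\newcommand{\RW}{R_{\textnormal{W}}}

\begin{document}
\title{Coordinated Noisy Network Coding for Discrete Memoryless Multicast Networks With Arbitrary Feedback Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-letter lower bound is derived on the capacity of discrete memoryless multicast networks (DM-MN) whose relays and receivers have noiseless feedback pipes of arbitrary rates to the transmitter. It recovers Wu's bound for this model under a weaker feedback requirement, and it contains noisy network coding, distributed decode-forward and the bound of Lee and Chung. On a family of five-node networks it equals the capacity, and it exceeds by an unbounded factor both Wu's bound with unlimited feedback and the capacity without feedback.

In the scheme one node, which need not be the transmitter, acts as a coordinator. It learns part of what the other nodes have observed and then selects dependent codewords for them. Wu's bound exceeds the no-feedback capacity by at most the total feedback rate. In contrast, for every $\rho>0$ there are networks of growing size on which the new scheme, with a single pipe of rate $\rho$, exceeds the no-feedback capacity by an arbitrarily large factor.

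The bound also gives the capacity, for all relay feedback rates, of the following class. The receivers are silent. The relays observe only mutually independent channel states, which can be computed from the inputs and the output of any one receiver. The transmitter overhears only a function of each relay's input.
\end{abstract}

\section{Introduction}
Most coding schemes for relay networks descend from the decode-forward and compress-forward strategies of Cover and El Gamal \cite{CE}. For general multicast networks, compress-forward leads to \emph{noisy network coding} (NNC) \cite{NNC}, and partial decode-forward leads to \emph{distributed decode-forward} (DDF) \cite{DDF}. Lee and Chung \cite{LC} merged the two. None of these three bounds profits from anything that the transmitter observes.

Feedback to the transmitter was first exploited for three nodes. Gabbai and Bross \cite{GB} showed that feedback from the relay permits compress-forward with dependent inputs. Feedback from the receiver and generalized feedback were treated in \cite{BW} and \cite{JXP}. Wu \cite{Wu} extended the Gabbai--Bross rates to the discrete memoryless multicast network (DM-MN) with $N$ nodes and rate-limited feedback. In his schemes each node feeds back its entire compression index, and the transmitter superposes its codeword on those of the other nodes. He observed that the offline encoding of DDF cannot use feedback, and left open how his bound compares with DDF, even on the diamond network.

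In this paper we prove one lower bound (Theorem \ref{th:main}) that holds for all feedback rates and contains the bounds of \cite{NNC,DDF,LC,Wu}. Time is divided into frames. During a frame, a coordinator collects coarse descriptions of the other nodes' signals by NNC. Before the next frame it selects dependent codewords for all nodes, as a function of these descriptions, and it distributes its selection by DDF. Finer descriptions travel to the receivers without passing through the coordinator.

The improvement can be large (Theorem \ref{th:sep}). There are five-node networks on which the bound equals the capacity, $m$ bits, while Wu's bound and the no-feedback capacity stay below $2$ bits. If the number of nodes may grow, one pipe of any fixed positive rate suffices for an unbounded factor. The bound is also tight, at all relay feedback rates, for a class of networks with silent receivers and relays that sense independent, recoverable states (Theorem \ref{th:cap}). For three nodes our gains concern limited feedback: we do not claim to exceed the Gabbai--Bross rate when feedback is perfect.

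Several ingredients come from earlier work. Li, Simeone and Yener \cite[Prop.~2]{LSY} studied one relay that observes a channel state and has conferencing links \cite{Willems} with the source. Their rate already contains the feedback rate as an additive term, as our Theorem \ref{th:simple} does for general networks. The coordinator plays the role of the cooperation facilitator of Noorzad, Effros, Langberg and Ho \cite{NELH}, who showed that such a node can bring a multiple access channel a gain far larger than its output rate; see \cite{KEL} for facilitators in relay networks. The gate in Section \ref{sec:gate} adapts the random construction of \cite{NELH}. Our proof uses the random binning method of Yassaee, Aref and Gohari \cite{YAG} and a monotone-cut argument in the spirit of \cite{ADT}.

Section \ref{sec:model} defines the model and Section \ref{sec:prev} reviews the known bounds. The results are stated in Section \ref{sec:main} and applied to three examples in Section \ref{sec:ex}. Section \ref{sec:scheme} proves the general bound, and Section \ref{sec:special} derives its special cases.

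Notation: Alphabets are finite and logarithms are binary. We write $X_j^k:=(X_j,\ldots,X_k)$ and $X(\cJ):=(X_k:k\in\cJ)$ for tuples over nodes, and $X_k^{[i]}:=(X_{k,1},\ldots,X_{k,i})$ for tuples over time. For real numbers $\alpha_k$, put $\alpha(\cJ):=\sum_{k\in\cJ}\alpha_k$. A bar denotes the complement in $[2:N]$, $[x]^+:=\max\{x,0\}$, and $X=\emptyset$ means that $X$ is constant. Typicality is as in \cite{EK}.

\section{System model}\label{sec:model}
\subsection{Discrete memoryless multicast networks}
A DM-MN is a memoryless channel $P_{Y_1^N|X_1^N}$ in which Node $k$ sends $X_k$ and observes $Y_k$. Node 1 holds a uniform message $M\in[1:2^{nR}]$. The other nodes are partitioned into a set $\cR$ of relays and a nonempty set $\cD$ of receivers. At time $i$, the input $X_{1,i}$ is a function of $(M,Y_1^{[i-1]})$, and $X_{k,i}$ is a function of $Y_k^{[i-1]}$ for $k\ge2$. A rate is achievable if all receivers can recover $M$ with average error probability tending to $0$ as $n\to\infty$. The capacity is denoted by $\CN$.

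\subsection{Discrete memoryless multicast networks with feedback}
Following \cite{Wu}, Node $k\ge 2$ may also send at time $i$ a symbol $F_{k,i}\in\mathcal{F}_{k,i}$, computed from $Y_k^{[i-1]}$. The transmitter receives it without noise and may use it from time $i+1$ on. The alphabets obey
\begin{equation}\label{eq:pipe}
\sum_{i=1}^n\log|\mathcal{F}_{k,i}|\le nR_{\Fb,k},\qquad k\in[2:N],
\end{equation}
where $0\le R_{\Fb,k}<\infty$. The capacity is denoted by $\CF$.

For $j\ne k$, write $j\to k$ if the marginal law $P_{Y_k|X_1^N}$ depends on $x_j$, or if $k=1$ and $R_{\Fb,j}>0$. Then Node $j$ can send to Node $k$ at a positive rate while all other nodes hold suitable constant inputs. By forwarding, the same is true along any directed path.

\section{Previous lower bounds and motivations}\label{sec:prev}
\subsection{The bounds of Wu and of Lee and Chung}
The most general feedback bound of Wu \cite[Theorem 3]{Wu} uses a pmf
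\begin{equation}\label{eq:Wpmf}
P_{V_0U_0}\prod_{r\in\cR}P_{X_r|V_0}P_{U_r|V_0U_0X_r}P_{\Yh_r|V_0U_0U_rX_rY_r}\prod_{d\in\cD}P_{X_d}P_{\Yh_d|X_dY_d}\;P_{X_1|V_0U_0X_2^NU(\cR)}P_{Y_1^N|X_1^N}.
\end{equation}
Put $U_d=\emptyset$ for $d\in\cD$ and $\pi_d(\cT):=I(\Yh(\cT);Y(\cT)|V_0,U_0,U_2^N,X_1^N,\Yh(\Tb),Y_d)$. After redundant arguments are dropped, the bound reads
\begin{subequations}\label{eq:W}
\begin{align}
R&\le I(X_1,X(\cT);\Yh(\Tb),Y_d|V_0,U_0,U(\Tb),X(\Tb))-\pi_d(\cT)\nonumber\\
&\quad+\min_{r\in\cR}I(U_0;Y_r|V_0,X_r)+\sum_{r\in\Tb\cap\cR}I(U_r;Y_r|V_0,U_0,X_r),\label{eq:Wa}\\
R&\le I(X_1,X(\cT);\Yh(\Tb),Y_d|X(\Tb))-\pi_d(\cT)\qquad\text{if }\cR\subseteq\cT,\label{eq:Wb}
\end{align}
\end{subequations}
for all $d\in\cD$ and $\cT\subset[2:N]$ with $\Tb\cap\cD\neq\emptyset$. (Without relays we take $V_0=U_0=\emptyset$ and omit the minimum.) The pmf must satisfy
\begin{equation}\label{eq:Wfb}
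R_{\Fb,r}\ge I(\Yh_r;Y_r|V_0,U_0,U_r,X_r),\quad r\in\cR,\qquad R_{\Fb,d}\ge I(\Yh_d;Y_d|X_d),\quad d\in\cD.
\end{equation}
Let $\RW$ be the supremum of these rates.

Without feedback, Lee and Chung \cite[Theorem 1]{LC} achieve every rate with
\begin{align}
R&<I(X_1,V(\cS);U(\Sb),X(\Tb),\Yh(\Tb),Y_d|V(\Sb))\nonumber\\
&\quad+I(X(\cT),U(\cS);\Yh(\Tb),Y_d|X_1,X(\Tb),V_2^N,U(\Sb))\nonumber\\
&\quad-I(\Yh(\cT);Y(\cT)|V_2^N,U_2^N,X_1^N,\Yh(\Tb),Y_d)\nonumber\\
&\quad-\sum_{k\in\Sb}\big[I(U_k;X_1^N,V_2^N,U(\Sb_k)|V_k,X_k,Y_k)+I(V_k;V(\Sb_k))\big]\label{eq:LC}
\end{align}
for all $d\in\cD$ and $\cS\subseteq\cT\subseteq[2:N]\setminus\{d\}$, where $\Sb_k:=\Sb\cap[2:k-1]$. Their pmf has the form $P_{X_1V_2^NU_2^N}\prod_{k\ge2}P_{X_k|V_k}P_{\Yh_k|V_kU_kX_kY_k}$ and must satisfy, for all nonempty $\cJ\subseteq[2:N]$,
\begin{equation}\label{eq:LCside}
\sum_{k\in\cJ}I(U_k;Y_k|V_k,X_k)>\sum_{k\in\cJ}H(V_k,U_k)-H(V(\cJ),U(\cJ)).
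\end{equation}
The DDF bound \cite{DDF} is \eqref{eq:LC} with $\cS=\cT$, independent $V_k=X_k$ and $\Yh_k=\emptyset$, but without condition \eqref{eq:LCside}.

\subsection{Motivation}
Condition \eqref{eq:Wfb} forces every description to fit into its own feedback pipe. Deleting $\Yh(\Tb)$ lowers the first term of \eqref{eq:Wa} or \eqref{eq:Wb} by at most the sum of the right sides of \eqref{eq:Wfb}. Moreover $\pi_d\ge0$, and without descriptions the scheme needs no feedback. Hence
\begin{equation}\label{eq:linear}
\RW\le \CN+R_{\Fb}([2:N]).
\end{equation}
A second limitation is that the relay inputs in \eqref{eq:Wpmf} are independent given $V_0$, which carries only what \emph{all} relays decode. The bound \eqref{eq:LC} allows more general dependence. However, its dependent codewords are selected before transmission starts, so they cannot carry channel observations. We remove these limitations as follows.
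\begin{itemize}
\item The selection of dependent codewords is repeated at the start of every frame, so it can use all that the selecting node has learned in earlier frames.
\item Each node shares with the selecting node only a coarse description and a bin index of the rest of its history.
\item Any node may make the selection. A feedback pipe can then carry a decision instead of the data on which the decision is based.
\end{itemize}

\section{Main Results}\label{sec:main}
\subsection{Compress-forward at arbitrary feedback rates}
We start with the simplest form of the bound.

\begin{Theorem}\label{th:simple}
For a DM-MN with feedback, a rate $R>0$ is achievable if
\begin{align}
R&<I(X_1,X(\cT);\Yh(\Tb),Y_d|V(\Sb),X(\Tb),Q)\nonumber\\
&\quad-I(\Yh(\cT);Y(\cT)|V_2^N,X_1^N,\Yh(\Tb),Y_d,Q)+R_{\Fb}(\cT\setminus\cS)\label{eq:simple}
\end{align}
for all $d\in\cD$ and $\cS\subseteq\cT\subseteq[2:N]\setminus\{d\}$, for some pmf
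\[
P_Q\Big[\prod_{k=2}^NP_{V_kX_k|Q}P_{\Yh_k|V_kX_kY_kQ}\Big]P_{X_1|V_2^NQ}P_{Y_1^N|X_1^N}.
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:special}.
\end{proof}

\begin{Remark}
The feedback rates put no restriction on the pmf. The variable $V_k$ is the part of Node $k$'s input that the transmitter knows in advance. The choice $V_k=\emptyset$ gives NNC.
\end{Remark}

\subsection{The general bound}\label{sec:general}
In Theorem \ref{th:main} and its proof, the pipes are counted as part of the channel. That is, $X_k$ has an extra component $F_k$, on an alphabet of our choice, which is appended to $Y_1$ and affects no other output. We take $F_k=\emptyset$ if $R_{\Fb,k}=0$. All entropies and mutual informations are conditioned on a time-sharing variable $Q$, which we suppress.

Choose a \emph{coordinator} $c\in[1:N]$. A node $k\ne c$ is \emph{downstream} if there is a directed path from $c$ to $k$, and \emph{upstream} if there is one from $k$ to $c$. Choose also a set $\cG\subseteq[1:N]\setminus\{c\}$, numbers $\alpha_1,\ldots,\alpha_N\ge0$, and a pmf
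\begin{equation}\label{eq:pmf}
P_QP_{V_0^NU_0^N|Q}\Big[\prod_{k=1}^NP_{A_kX_k|V_kQ}\Big]P_{Y_1^N|X_1^N}\Big[\prod_{k=1}^NP_{W_k\Yh_k|Z_kU_kQ}\Big],\qquad Z_k:=(V_k,A_k,X_k,Y_k).
\end{equation}
The coordinator selects $(V_k,U_k)$. Node $k$ knows $V_k$ before it transmits and decodes $U_k$ afterwards. In the opposite direction, Node $k$ selects an input layer $A_k$ and a coarse description $W_k$, and the coordinator decodes them. The label $0$ denotes a layer common to the nodes of $\cG$. We call the choice \emph{admissible} if:
\begin{enumerate}
\item $U_c=A_c=W_c=\emptyset$ and $\alpha_c=0$;
\item for $k\in\cG$, $V_0$ is a function of $V_k$ and $U_0$ is a function of $U_k$; if $\cG$ is empty, $V_0=U_0=\emptyset$;
\item a node that is not downstream lies outside $\cG$ and has $U_k=\emptyset$, and a node that is not upstream has $A_k=W_k=\emptyset$;
\item $H(F_k)\le R_{\Fb,k}$ for $k\in[2:N]$.
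\end{enumerate}
Write $\bV:=V_0^N$, $\bU:=U_0^N$, $\bA:=A_1^N$ and $A_0=W_0=\emptyset$. For $j\in[0:N]\setminus\{c\}$ define
\begin{equation}\label{eq:kappa}
\kappa_j:=\begin{cases}
H(V_0)+\max_{k\in\cG}H(U_0|Z_k),&j=0,\\
H(V_j|V_0)+H(U_j|U_0,Z_j),&j\in\cG,\\
H(V_j)+H(U_j|Z_j),&\text{otherwise},
\end{cases}
\end{equation}
with $\kappa_0=0$ if $\cG$ is empty. A set $\cJ\subseteq[0:N]\setminus\{c\}$ is \emph{closed} if it contains $0$ or is disjoint from $\cG$. For closed $\cJ$ put
\begin{equation}
\Delta(\cJ):=H(V(\cJ),U(\cJ))-\kappa(\cJ),
\end{equation}
and put $\Delta([0:N]):=0$. One may read $\Delta(\cJ)$ as the rate that the nodes in $\cJ$ decode, minus the cost of the dependence among their codewords.

A \emph{cut} for $d\in\cD$ is a pair $\cS\subseteq[0:N]$, $\cT\subseteq[1:N]\setminus\{d\}$ with $1\in\cT$ and $\cS\setminus\{0\}\subseteq\cT$, such that one of the following holds:
\begin{itemize}
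\item $c\in\cS$, and $\Sc:=[0:N]\setminus\cS$ is closed;
\item $\cS$ is empty and $c\ne1$.
\end{itemize}
For sets of nodes such as $\cT$, the superscript $\mathsf{c}$ denotes the complement in $[1:N]$. The value of a cut is
\begin{align}
\Psi_d(\cS,\cT)&:=\Delta(\Sc)+\alpha(\cT\setminus\cS)\nonumber\\
&\quad+I\big(X(\cT);W(\Sc),\Yh(\Tc),Y_d\,\big|\,V(\Sc),U(\Sc),A(\Sc),X(\Tc)\big)\nonumber\\
&\quad-I\big(W(\cS),\Yh(\cT);Y(\cT)\,\big|\,\bV,\bU,\bA,X_1^N,W(\Sc),\Yh(\Tc),Y_d\big).\label{eq:Psi}
\end{align}

\begin{Theorem}\label{th:main}
For a DM-MN with or without feedback, consider an admissible choice such that
\begin{equation}\label{eq:down}
\Delta(\cJ)\ge0\qquad\text{for all closed }\cJ,
\end{equation}
and such that, for all $\cJ\subseteq[1:N]\setminus\{c\}$,
\begin{align}
\alpha(\cJ)&\le I(A(\cJ);W(\Jc),Y_c|\bV,\bU,A(\Jc),X_c)\nonumber\\
&\quad-I(W(\cJ);Z(\cJ)|\bV,\bU,\bA,W(\Jc),X_c,Y_c).\label{eq:up}
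\end{align}
Then a rate $R>0$ is achievable if $R<\Psi_d(\cS,\cT)$ for all $d\in\cD$ and all cuts $(\cS,\cT)$ for $d$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:scheme}.
\end{proof}

\begin{Corollary}\label{cor:Wu}
Fix a pmf \eqref{eq:Wpmf} in which $\Yh_k=\emptyset$ whenever $R_{\Fb,k}=0$. Theorem \ref{th:main} achieves every $R>0$ that satisfies \eqref{eq:W} strictly, provided that
\begin{equation}\label{eq:BT}
R_{\Fb}(\cJ)\ge I(\Yh(\cJ);Y(\cJ)|V_0,U_0,U_2^N,X_1^N,\Yh(\bar{\cJ}),Y_1)\qquad\text{for all }\cJ\subseteq[2:N].
\end{equation}
In particular, the supremum of the rates in Theorem \ref{th:main} is at least $\RW$.
\end{Corollary}

\begin{Corollary}\label{cor:NoFb}
Without using feedback, Theorem \ref{th:main} contains NNC, DDF and the bound of Lee and Chung. It also contains \cite[Theorem 4]{Wu}.\footnote{We read that theorem in the form proved in \cite{Wu}: its decode-forward term is $I(U_r;Y_r|X_r,V_r)$, and its constraint (17) is imposed on all subsets of $[2:N]$.}
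\end{Corollary}

Both corollaries are proved in Section \ref{sec:special}.

\subsection{Capacity results}
Call a DM-MN a \emph{sensing network} if it has the following properties. The receivers have no inputs and no feedback pipes. For some functions $a_r$, possibly constant, the channel law is
\begin{equation}\label{eq:sensing}
\mathbf{1}\{y_1=(a_r(x_r):r\in\cR)\}\Big[\prod_{r\in\cR}P_{Y_r}(y_r)\Big]P\big(y(\cD)|x_1,x(\cR),y(\cR)\big).
\end{equation}
Finally, for every $d\in\cD$, the tuple $Y(\cR)$ is a fixed function of $(X_1,X(\cR),Y_d)$.

\begin{Theorem}\label{th:cap}
For a sensing network with any relay feedback rates,
\begin{align}
\CF=\sup\ \min_{d\in\cD}\ \min_{\cS\subseteq\cT\subseteq\cR}\Big\{&I\big(X_1,X(\cT);Y_d\,\big|\,X(\cR\setminus\cT),Y(\cR\setminus\cT),V(\cR\setminus\cS),A(\cR\setminus\cS),Q\big)\nonumber\\
&+\sum_{r\in\cT\setminus\cS}\big[R_{\Fb,r}+H(A_r|V_r,Q)\big]\Big\},\label{eq:cap}
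\end{align}
where $A_r:=a_r(X_r)$ and the supremum is over the pmfs $P_Q\big[\prod_{r\in\cR}P_{V_rX_r|Q}\big]P_{X_1|V(\cR)Q}$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:sensing}.
\end{proof}

\begin{Theorem}\label{th:sep}
Let $m\ge1$ and $K\ge2$ be integers.
\begin{enumerate}
\item There is a five-node network in which one feedback pipe of rate $m$ gives $\CF=m$, whereas $\CN<2$, and $\RW<2$ for all feedback rates.
\item There is a $(K+4)$-node network in which one feedback pipe of rate $\log(2K)$ gives $\CF=Km$, whereas $\CN$, and $\RW$ for all feedback rates, are at most $m+(K+1)\log(36Km)$.
\end{enumerate}
In both cases Theorem \ref{th:main} attains $\CF$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:gate}.
\end{proof}

\begin{Remark}
Give the pipe in the second network a rate $\rho\in(0,\log(2K)]$. Running the code for a fraction $\rho/\log(2K)$ of the time yields $\CF\ge Km\rho/\log(2K)$. Let $m\to\infty$ and then $K\to\infty$. For every fixed $\rho>0$, both $\CF-\CN$ and $\CF/\CN$ are thus unbounded over this family. Compare \eqref{eq:linear}.
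\end{Remark}

\section{Examples}\label{sec:ex}
\subsection{The relay channel with relay-transmitter feedback}
Let $N=3$ and $\cD=\{3\}$, and assume $1\to2$. In Theorem \ref{th:main} take $c=1$, $\cG$ empty, $V_1=X_1$ and $(V_2,U_2)=(V,U)$. Let $A_2=F_2$ be independent of all else, with $\alpha_2=H(F_2)=R_{\Fb,2}$. Keep $\Yh_2$, and let the other auxiliary variables be constant. With $\pi:=I(\Yh_2;Y_2|V,U,X_1,X_2,Y_3)$, the cuts give
\begin{subequations}\label{eq:three}
\begin{align}
R&<I(U;Y_2|V,X_2)+I(X_1;\Yh_2,Y_3|V,U,X_2),\label{eq:3a}\\
R&<I(U;Y_2|V,X_2)+I(X_1,X_2;Y_3|V,U)-\pi+R_{\Fb,2},\label{eq:3b}\\
R&<I(X_1,X_2;Y_3)-\pi,\label{eq:3c}
\end{align}
\end{subequations}
for any pmf $P_{VUX_1}P_{X_2|V}P_{\Yh_2|VUX_2Y_2}$.

For $V=X_2$, the bounds \eqref{eq:3a} and \eqref{eq:3c} are the Gabbai--Bross rate, in the form \cite[(21)]{Wu}. The right side of \eqref{eq:3b} then exceeds that of \eqref{eq:3a} by $R_{\Fb,2}-I(\Yh_2;Y_2|U,X_2,Y_3)$. It exceeds that of \eqref{eq:3c} by $R_{\Fb,2}-I(U,X_2;Y_3)+I(U;Y_2|X_2)$. Together with Corollary \ref{cor:Wu}, this proves the following.

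\begin{Corollary}
If $1\to2$, the Gabbai--Bross rate of a pmf $P_{UX_1X_2}P_{\Yh_2|UX_2Y_2}$ is a lower bound on $\CF$ whenever $R_{\Fb,2}$ is positive and at least
\[
\min\big\{I(\Yh_2;Y_2|U,X_1,X_2),\ I(\Yh_2;Y_2|U,X_2,Y_3),\ I(U,X_2;Y_3)-I(U;Y_2|X_2)\big\}.
\]
\end{Corollary}

Condition \eqref{eq:Wfb} asks for $I(\Yh_2;Y_2|U,X_2)$, which exceeds the first entry by $I(\Yh_2;X_1|U,X_2)$.

\subsection{Sensing networks}\label{sec:sensing}
We prove Theorem \ref{th:cap}.

\emph{Achievability:} Apply Theorem \ref{th:main} with $c=1$, $\cG$ empty, $V_1=X_1$ and $\Yh_r=Y_r$. As the input layer of Relay $r$ take $(a_r(X_r),F_r)$, where $F_r$ is independent of all else and has entropy $R_{\Fb,r}$. Let $\alpha_r=R_{\Fb,r}+H(a_r(X_r)|V_r,Q)$. All $U_k$ and $W_k$, the variable $\Yh_1$ and the receivers' auxiliary variables are constant, and the other $\alpha_k$ are $0$. Then $\Delta\equiv0$, and \eqref{eq:up} holds with equality. The last term of \eqref{eq:Psi} vanishes, because the inputs and $Y_d$ determine $Y(\cR)$. Since $Y(\cR)$ is independent of the inputs, the remaining terms are those of \eqref{eq:cap}.

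\emph{Converse:} Consider a sequence of codes with vanishing error probability. Put $O_{r,i}:=(A_{r,i},F_{r,i})$. As in the converse for conferencing encoders \cite{Willems}, the auxiliary variable is the transcript, $V_{r,i}:=O_r^{[i-1]}$. The sequences $Y_r^{[n]}$ are i.i.d.\ and are independent of each other and of $M$. The pair $(V_{r,i},X_{r,i})$ is a function of $Y_r^{[i-1]}$, and $X_{1,i}$ is a function of $(M,V_i(\cR))$. So at each time $i$ the pmf has the required form.

Fix $d$ and $\cS\subseteq\cT\subseteq\cR$, and write $\cS':=\cR\setminus\cS$ and $\cT':=\cR\setminus\cT$. The tuple $\mathbf{X}_i$ of all inputs at time $i$ is a function of $(M,Y^{[i-1]}(\cR))$, and $(\mathbf{X}_i,Y_{d,i})$ determines $Y_i(\cR)$. By induction on $i$, the pair $(M,Y_d^{[n]})$ determines $Y^{[n]}(\cR)$. Fano's inequality therefore gives
\begin{align}
nR+nH(Y(\cT))-o(n)&\le I\big(M,Y^{[n]}(\cT);Y_d^{[n]}\big|Y^{[n]}(\cT')\big)\nonumber\\
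&\le H\big(O^{[n]}(\cT\setminus\cS)\big)+H\big(Y_d^{[n]}\big|Y^{[n]}(\cT'),O^{[n]}(\cT\setminus\cS)\big)\nonumber\\
&\quad-H\big(Y_d^{[n]}\big|M,Y^{[n]}(\cR)\big).\label{eq:conv}
\end{align}
By \eqref{eq:pipe}, the first entropy on the right is at most $\sum_{r\in\cT\setminus\cS}[nR_{\Fb,r}+\sum_iH(A_{r,i}|V_{r,i})]$. The second is at most
\[
\sum_{i=1}^nH\big(Y_{d,i}\big|X_i(\cT'),Y_i(\cT'),V_i(\cS'),A_i(\cS')\big).
\]
By \eqref{eq:sensing}, the third equals $\sum_iH(Y_{d,i}|\mathbf{X}_i,Y_i(\cR))$. Recoverability of the states also gives
\[
H(Y(\cT))+H(Y_{d,i}|\mathbf{X}_i,Y_i(\cR))=H(Y_i(\cT),Y_{d,i}|\mathbf{X}_i,Y_i(\cT'))=H(Y_{d,i}|\mathbf{X}_i,Y_i(\cT')).
\]
The last entropy is unchanged by further conditioning on $(V_i(\cS'),A_i(\cS'))$, since the channel is memoryless. Insert these relations in \eqref{eq:conv}, and let $Q$ be a uniform time index. Then $R-o(1)$ is at most the expression in braces in \eqref{eq:cap}, for one pmf that does not depend on $(d,\cS,\cT)$. \qed

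\subsection{Gated networks}\label{sec:gate}
We prove Theorem \ref{th:sep}. Fix $K\ge1$, $s\ge2$ and a function $g:(\{0,1\}^m)^K\to[1:s]$. The network has $N=K+4$ nodes: the transmitter, sensing relays $\cR_0=[2:K+1]$, a gate relay $e=K+2$, and two receivers without inputs. The transmitter sends $X_1=(X_1',X_1'')$, where $X_1'=(X'_{1,r}:r\in\cR_0)\in(\{0,1\}^m)^K$ and $X_1''\in[1:s]$. Relay $r\in\cR_0$ sends $X_r\in\{0,1\}^m$, and the gate relay sends $X_e\in[1:s]$.

The outputs $Y_r$, $r\in\cR_0$, are uniform on $\{0,1\}^m$ and independent of each other and of the inputs. The other outputs are $Y_1=\emptyset$ and
\[
Y_e=X_1'',\qquad Y_{N-1}=\big(X_1'\oplus Y(\cR_0),\,Y'\big),\qquad Y_N=(X_1',Y_{N-1}),
\]
where $Y':=X(\cR_0)$ if $X_e=g(X(\cR_0))$, and $Y':=0$ otherwise. Let $\lambda(g)$ be the maximum of $H(Y')$ over mutually independent relay inputs.

\emph{Upper bounds:} For any code, with or without feedback, the first component of $Y_{N-1}$ is an i.i.d.\ uniform sequence independent of $M$. Hence $nR\le\sum_iH(Y'_i)+o(n)$, and $\CF\le Km$. Without feedback, $X_{e,i}$ is a function of $M$ and $X_{r,i}$ is a function of $Y_r^{[i-1]}$, so $\CN\le\lambda(g)$.

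Next take $d=N-1$ and $\Tb=\{d\}$ in \eqref{eq:Wa}. The sum is empty. The minimum is $0$, because a sensing relay hears no input. The first term is at most $H(Y'|V_0)$, and the relay inputs are independent given $V_0$. Thus $\RW\le\lambda(g)$ for all feedback rates.

\emph{Rate of Theorem \ref{th:main}:} Let $R_{\Fb,N}=\log s$. Take $c=N$, $\cG$ empty and $\alpha_k=0$. Nodes $1$ and $e$ are downstream, since $N\to1\to e$. Each $r\in\cR_0$ is upstream, since changing $x_r$ changes $Y'$ when $x(\cR_0)\neq0$ and the gate is open. Let $X_1'$, $X_1''$, $F_N$ and the $X_r$, $r\in\cR_0$, be independent and uniform, with $F_N\in[1:s]$. Set
\[
V_N=U_1=F_N,\quad V_1=U_e=X_1'',\quad V_e=X_e=g(X(\cR_0)),\quad (V_r,W_r)=(X_r,Y_r)\ \text{ for }r\in\cR_0,
\]
and let all other auxiliary variables be constant.

Then $\kappa_r=m$ for $r\in\cR_0$, $\kappa_1=\log s$ and $\kappa_e\le\log s$. The variables $U_1$, $U_e$ and $V_r$, $r\in\cR_0$, are independent and uniform, so \eqref{eq:down} holds. Condition \eqref{eq:up} holds because $Y_N$ determines $Y(\cR_0)$. Likewise the last term of \eqref{eq:Psi} vanishes for both receivers, because $(X_1',Y_d)$ determines $Y(\cR_0)$.

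Given a cut, let $\cP:=\cS\cap\cR_0$. The pair $(W(\Sc),Y_d)$ reveals $X(\cP)$, and it reveals $X'_{1,r}$ for $r\in\cR_0\setminus\cP$. Also $X(\Tc)$ is a function of $V(\Sc)$. Therefore
\[
\Psi_d(\cS,\cT)\ge m(K-|\cP|)+H(X(\cP)|V(\Sc),U(\Sc))+\Delta(\Sc)=Km+\Delta(\Sc\cup\cP)\ge Km.
\]
So $\CF=Km$ for every $g$. It remains to find functions with small $\lambda(g)$.

\emph{Part 1:} Let $K=1$ and $s=2^m$, and let $g$ be a bijection. Put $p_x:=\Pr[X_2=x]$, $q_x:=\Pr[X_e=g(x)]$ and $\theta:=1-\sum_xp_xq_x$. Since $u\log(1/u)<0.54$ on $[0,1]$,
\begin{equation}\label{eq:equalgate}
H(Y')\le\sum_xq_xp_x\log\frac1{p_x}+\sum_xp_xq_x\log\frac1{q_x}+\theta\log\frac1\theta<1.62.
\end{equation}

\emph{Part 2:} Let $K\ge2$, $s=2K$ and $t=18Km$. A \emph{square} is a subset of $(\{0,1\}^m)^K$ in which two coordinates range over sets of size $t$ and the others are fixed. We claim that some $g$ takes each value on at most a fraction $1/K$ of every square. Draw the values of $g$ independently and uniformly. By the Chernoff bound, a given value and square violate the claim with probability at most $\exp(-t^2/(6K))=\exp(-3mt)$. The number of such pairs is at most $K^32^{Km}2^{2mt}\le2^{3mt}$. The union bound proves the claim. Fix such a $g$.

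Every pmf is a mixture of uniform pmfs on sets of size $t$ and one pmf with fewer than $t$ atoms. Indeed, while the support has at least $t$ points, subtract the largest possible multiple of a uniform pmf on $t$ of them. Apply this to each $X_r$, $r\in\cR_0$, independently, and let the bit $I_r$ indicate that a uniform component was used. Condition on $X_e$ and $I(\cR_0)$. If at most one $I_r$ equals $1$, the entropy of $Y'$ is at most $m+K\log t$. Otherwise $X(\cR_0)$ is a mixture of uniform pmfs on squares. The gate is then open with probability at most $1/K$, and the entropy of $Y'$ is at most $1+m$. Hence
\[
\lambda(g)\le\log(2K)+K+m+K\log t\le m+(K+1)\log(36Km).
\]
This completes the proof of Theorem \ref{th:sep}. \qed

\begin{Remark}
With limited feedback the improvement is strict already for three nodes. Let $Y_2$ be a uniform state of $2m$ bits, let $X_1'$ have $2m$ bits, and let $X_1'',X_2',X_2''$ have $m$ bits each. Let $Y_3=(X_1'\oplus Y_2,X_2',Y')$, where $Y'=X_2''$ if $X_2''=X_1''$ and $Y'=0$ otherwise. For $R_{\Fb,2}=m$, Theorem \ref{th:cap} with uniform inputs and $V_2=X_1''=X_2''$ gives $\CF\ge2m$. The upper-bound argument above and \eqref{eq:equalgate} give $\CN<m+2$. From \eqref{eq:Wa} with $\cT$ empty and \eqref{eq:Wfb} we get $\RW\le m+1$, because $Y'$ takes at most two values given $X_2$.
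\end{Remark}

\section{The coordinated coding scheme}\label{sec:scheme}
This section proves Theorem \ref{th:main}. We first define an \emph{ideal experiment}, in which all sequences are i.i.d.\ and bin indices are computed from them. In the actual code the bin indices are drawn beforehand and known to all nodes, and the nodes draw sequences that match them. The two are linked by the following result.

\begin{Lemma}[{\cite[Theorem 1]{YAG}}]\label{lem:osrb}
Take $n$ i.i.d.\ copies of $(\Xi_1,\ldots,\Xi_p,\Theta)$. Let $\Phi_j$ be the image of the $j$th sequence under a uniformly random function into $[1:\lceil2^{n\rho_j}\rceil]$, the $p$ functions being independent. Suppose that $\rho(\cJ)<H(\Xi(\cJ)|\Theta)$ for all nonempty $\cJ\subseteq[1:p]$. Consider the total variation distance between the law of $(\Theta^{[n]},\Phi_1,\ldots,\Phi_p)$ and the product of the law of $\Theta^{[n]}$ with uniform laws. Its average over the functions tends to $0$ as $n\to\infty$.
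\end{Lemma}

Fix $\epsilon\in(0,1)$. We use $L$ frames, each of $B$ blocks of $n$ channel uses. Let $h$ be $1$ plus the sum of the logarithms of all alphabet sizes in \eqref{eq:pmf}, and let
\begin{equation}\label{eq:sigma}
\sigma:=\lceil N(2B\epsilon+h)\rceil+1.
\end{equation}
A symbol such as $V_{k,b}$ denotes a sequence of length $n$ in block $b$ of the current frame. An index of rate $\rho$ has $\lceil2^{n\rho}\rceil$ values. The message consists of $n$ independent letters, uniform on $[1:\lceil2^{LBR}\rceil]$. The time-sharing sequences of all blocks are public, and every draw and typicality test is conditioned on them. The typicality parameter is so small that each conditionally typical set has at most $2^{n(H+\epsilon)}$ elements, where $H$ is the corresponding conditional entropy.

Let $\cK$ be the set of nodes other than $c$ that are not downstream, and let $\cL:=[0:N]\setminus(\cK\cup\{c\})$. Note that $0\in\cL$ and $|\cL|\le N$. We record three consequences of the hypotheses.
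\begin{itemize}
\item Since $0\le\Delta(\cK)=H(V(\cK))-\sum_{k\in\cK}H(V_k)$, the $V_k$, $k\in\cK$, are independent, and $H(V(\cK))=\kappa(\cK)$.
\item By \eqref{eq:down} for $[0:N]\setminus\{c\}$, the number $\kappa_c:=H(\bV,\bU)-\sum_{j\ne c}\kappa_j$ is nonnegative.
\item By \eqref{eq:up} for singletons, $\alpha_k\le H(A_k|V_k)$.
\end{itemize}
For $j\ne c$, let $\kappa_j'$ and $\kappa_j''$ be the first and second summands in \eqref{eq:kappa}.

\subsection{Codebook}
Each frame of the ideal experiment consists of the following steps. All draws are letter by letter according to \eqref{eq:pmf}.
\begin{enumerate}
\item For each $k\in\cK$, draw $V_{k,1},\ldots,V_{k,B}$.
\item For all $b$, draw the remaining components of $(\bV_b,\bU_b)$ given $V_b(\cK)$. For each $j\in\cL$, also draw an independent uniform \emph{seed} $E_j\in[1:2^\sigma]^n$.
\item In block $b$, for each node $k$, draw $(A_{k,b},X_{k,b})$ given $V_{k,b}$. The channel then produces the outputs.
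\item In block $b$, for each node $k$, draw $(W_{k,b},\Yh_{k,b})$ given $(Z_{k,b},U_{k,b})$.
\end{enumerate}
Steps 3 and 4 are repeated for $b=1,\ldots,B$. All letters of all blocks are thus i.i.d.\ according to \eqref{eq:pmf}.

After each frame, every label has a \emph{record} of the frames completed so far:
\begin{itemize}
\item The record of $0$ consists of all its sequences $E_0,V_0,U_0$.
\item The record of a node $k\ne c$ consists of all its sequences $V_k,U_k,A_k,W_k$ and its seeds, if any. For $k\in\cG$ it includes the record of $0$.
\item The record of $c$ consists of all other records, all sequences $V_c$, and $M$ if $c=1$.
\end{itemize}
The \emph{private record} of Node $k$ consists of its record, all its sequences $X_k,\Yh_k$, and $M$ if $k=1$. Before the first frame, the records contain nothing except, where indicated, $M$.

Table \ref{tab:bins} lists the bin indices of one frame. Each index is computed by its own uniformly random function, independent of everything else. Indices of rate $0$ are omitted. Besides the entries in the table, the argument of every index includes its owner's record of the \emph{previous} frames. In the last two rows, the private record is included instead. For $j\in\cG$, ``seeds'' means the current $(E_0,E_j)$; for the other $j\in\cL$ it means the current $E_j$.

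\begin{table}[ht]
\centering
\caption{Bin indices of one frame. A row that involves $b$ has one index for each $b\in[1:B]$.}
\label{tab:bins}
\begin{tabular}{clll}
\toprule
Step&Owner&Argument from the current frame&Rate\\
\midrule
1&$k\in\cK$&$V_{k,1},\ldots,V_{k,B}$&$B[\kappa_k-\epsilon]^+$\\
2&$j\in\cL$&seeds, $V_{j,1},U_{j,1},\ldots,V_{j,b}$&$\kappa_j'+\epsilon$\\
2&$j\in\cL$&seeds, $V_{j,1},U_{j,1},\ldots,V_{j,b},U_{j,b}$&$\kappa_j''+\epsilon$\\
2&$c$&everything drawn in Steps 1 and 2&$B\kappa_c$\\
\midrule
3&node $k$&$A_{k,1},W_{k,1},\ldots,A_{k,b}$&$[H(A_k|V_k)-\alpha_k-\epsilon]^+$\\
4&node $k$&$A_{k,1},W_{k,1},\ldots,A_{k,b},W_{k,b}$&$[H(W_k|Z_k,U_k)-\epsilon]^+$\\
\midrule
3&node $k$ (private)&$A_{k,b},X_{k,b}$&$[\alpha_k+H(X_k|V_k,A_k)-\epsilon]^+$\\
4&node $k$ (private)&$W_{k,b},\Yh_{k,b}$&$[H(\Yh_k|Z_k,U_k,W_k)-\epsilon]^+$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Encoding}
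Consider one draw, with outcome $\Xi$ and tuple of bin indices $\Phi$. Let $\Theta$ consist of the earlier variables on which the draw is conditioned or which enter the arguments of $\Phi$. In the \emph{reversed experiment}, $\Phi$ is uniform and independent of the past, and $\Xi$ is drawn from its ideal conditional law given $(\Theta,\Phi)$. Where this law is undefined, $\Xi$ is arbitrary. We check the hypothesis of Lemma \ref{lem:osrb} for each draw.

In Step 1, the rate is below $B\kappa_k=BH(V_k)$. In Step 3, the first index has rate below $H(A_k|V_k)$. Any family that contains the private index has total rate below $H(A_k,X_k|V_k)$, because $0\le\alpha_k\le H(A_k|V_k)$. Step 4 is the same, with the entropies $H(W_k|Z_k,U_k)$ and $H(W_k,\Yh_k|Z_k,U_k)$.

In Step 2, suppose first that a family of indices contains the index of $c$. Given $\Theta$, its arguments have entropy $|\cL|\sigma+B(\kappa(\cL)+\kappa_c)$ per letter. Its rate is at most $B(\kappa(\cL)+\kappa_c)+2NB\epsilon$, which is smaller.

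Now take a nonempty family without that index. For $j\in\cL$, let $\ell_j\in[0:2B]$ be the length of the longest prefix of $V_{j,1},U_{j,1},V_{j,2},\ldots$ that occurs in an index of $j$ in the family. Replace $\ell_0$ by the maximum of $\ell_j$ over $j\in\{0\}\cup\cG$. The sets $\cJ_b:=\{j\in\cL:\ell_j\ge2b\}$ are then closed. The arguments determine at least one seed and every $(V_b(\cJ_b),U_b(\cJ_b))$. Their entropy given $\Theta$ is therefore at least
\[
\sigma+\sum_{b=1}^BH(V(\cJ_b),U(\cJ_b)|V(\cK))=\sigma+\sum_{b=1}^B\big[\kappa(\cJ_b)+\Delta(\cJ_b\cup\cK)\big]\ge\sigma+\sum_{b=1}^B\kappa(\cJ_b).
\]
Each prefix has at most one half-finished block, so the rate of the family is at most $\sum_b\kappa(\cJ_b)+N(2B\epsilon+h)$. By \eqref{eq:sigma} this is smaller.

Now reverse the draws one at a time, from the last to the first. Each reversal changes the joint law by the distance in Lemma \ref{lem:osrb} for that draw, evaluated in the ideal experiment. The number of draws does not depend on $n$. Hence the total variation distance between the two experiments, averaged over the binning functions, tends to $0$.

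In the reversed experiment all bin indices are independent and uniform, so we may draw them in advance and make them public. The nodes then carry out the draws as follows.
\begin{itemize}
\item Step 1 for $k\in\cK$ is performed by both Node $k$ and the coordinator, with the same public randomness. It needs only the record of $k$.
\item Step 2 is performed by the coordinator. Before the frame starts, it sends each downstream node its seeds over a directed path, in additional channel uses.
\item Steps 3 and 4 are performed by each node locally.
\end{itemize}
For this to be possible, Node $k$ must recover its $V_{k,b}$ and $U_{k,b}$, and the coordinator must recover all $A_{k,b}$ and $W_{k,b}$ before the next frame. We analyze these decoders, and the message decoders, in the ideal experiment. There the sequences are independent of the binning functions.

\subsection{Decoding at the downstream nodes}
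Before block $b$, a downstream node $k$ knows the whole argument of the index that ends in $V_{k,b}$, except $V_{k,b}$ itself. If $k\in\cG$, it first recovers $V_{0,b}$ from the corresponding index of $0$. It then recovers $V_{k,b}$. After the block it uses $Z_{k,b}$ to recover $U_{0,b}$, if $k\in\cG$, and then $U_{k,b}$. By \eqref{eq:kappa}, each rate exceeds the relevant conditional entropy by at least $\epsilon$. These are Slepian--Wolf decoders for random binning \cite{EK}, and their error probabilities vanish.

\subsection{Decoding at the coordinator}
After each frame, every upstream node $k$ computes a further independent bin index, of rate $\sigma$, of $(A_{k,b},W_{k,b}:b\in[1:B])$. It sends this index to the coordinator over a directed path, in additional channel uses. The coordinator looks for a unique tuple of sequences $A,W$ for the frame that reproduces these indices and those in the two middle rows of Table \ref{tab:bins}. In every block, the tuple must be jointly typical with $(\bV_b,\bU_b,X_{c,b},Y_{c,b})$. The true tuple qualifies with probability tending to $1$.

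For a false tuple, let $\cJ_b$ be the set of nodes whose sequences are wrong in at least one of the blocks $1,\ldots,b$, with $\cJ_0$ empty. These sets increase, and $\cJ_B$ contains an upstream node. Fix one such pattern of sets; the number of patterns does not depend on $n$.

Suppose $\cJ_{b-1}=\cJ_b=\cJ$. The number of choices in block $b$ is then at most
\[
2^{n[H(A(\cJ),W(\cJ)|\bV,\bU,A(\Jc),W(\Jc),X_c,Y_c)+\epsilon]}.
\]
Both indices of each $k\in\cJ$ in this block have a wrong argument. By \eqref{eq:pmf}, their rates add up to at least
\[
H(A(\cJ)|\bV,\bU,A(\Jc),X_c)+H(W(\cJ)|Z(\cJ),\bV,\bU,\bA,W(\Jc),X_c,Y_c)-\alpha(\cJ)-2|\cJ|\epsilon.
\]
An index of rate $\rho$ with a wrong argument is reproduced with probability at most $2^{-n\rho}$, independently of the other indices. By \eqref{eq:up}, the block thus contributes a factor of at most $2^{2nN\epsilon}$ to the union bound.

There are at most $N$ other blocks, and each contributes at most $2^{nh}$. The additional index of a node in $\cJ_B$ contributes $2^{-n\sigma}$. By \eqref{eq:sigma} the product is at most $2^{-n}$, so the coordinator errs with vanishing probability.

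\subsection{Decoding at the receivers}
Receiver $d$ decodes after the last frame. A \emph{candidate} is a choice of the message, of all seeds, and of all sequences $V,U,A,X,W,\Yh$. It is accepted if it agrees with the private record of $d$, is jointly typical with $Y_d$ in every block, and reproduces all indices of Table \ref{tab:bins}. The receiver outputs the message of any accepted candidate. The true candidate is accepted with probability tending to $1$.

Consider a candidate that has a wrong message and agrees with the private record of $d$. For $f\in[0:L]$, let $\cS_f$ be the set of labels whose record after frame $f$ is wrong. Let $\cT_f$ be the set of nodes whose private record after frame $f$ is wrong. By the inclusions among the records, $(\cS_f,\cT_f)$ is a cut for $d$. Both sets increase with $f$, so the cut changes in at most $2N$ frames. Again we fix one of the finitely many patterns.

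Take a frame at whose start and end the cut is $(\cS,\cT)$, and put
\begin{align*}
\Omega&:=(V(\cS),U(\cS),A(\cS),X(\cT)),&\Upsilon&:=(W(\cS),\Yh(\cT)),\\
\Omega'&:=(V(\Sc),U(\Sc),A(\Sc),X(\Tc)),&\Upsilon'&:=(W(\Sc),\Yh(\Tc),Y_d).
\end{align*}
The sequences of $\Omega'$ and $\Upsilon'$ are correct throughout the frame. Counting the seeds too, the number of choices in the frame is at most
\begin{equation}\label{eq:count}
2^{n[N\sigma+BH(\Omega,\Upsilon|\Omega',\Upsilon')+B\epsilon]}.
\end{equation}
Every non-private index owned by a label in $\cS$ has a wrong argument, since the owner's previous record is wrong. The same holds for every private index owned by a node in $\cT$. The rates of these indices add up to at least $B(\Sigma-5N\epsilon)$, where
\begin{align*}
\Sigma&:=\kappa(\cS)+\sum_{k\in\cS\setminus\{0\}}\big[H(A_k|V_k)-\alpha_k+H(W_k|Z_k,U_k)\big]\\
&\quad+\sum_{k\in\cT}\big[\alpha_k+H(X_k|V_k,A_k)+H(\Yh_k|Z_k,U_k,W_k)\big].
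\end{align*}
The definition of $\kappa_c$ gives $\kappa(\cS)=\Delta(\Sc)+H(V(\cS),U(\cS)|V(\Sc),U(\Sc))$. For empty $\cS$, both sides are $0$. With the factorization \eqref{eq:pmf} we obtain
\[
\Sigma=\Delta(\Sc)+\alpha(\cT\setminus\cS)+H(\Omega|\Omega')+H(\Upsilon|\Omega,\Omega',\Upsilon',Y(\cT)),
\]
and hence
\[
\Sigma-H(\Omega,\Upsilon|\Omega',\Upsilon')=\Delta(\Sc)+\alpha(\cT\setminus\cS)+I(\Omega;\Upsilon'|\Omega')-I(\Upsilon;Y(\cT)|\Omega,\Omega',\Upsilon').
\]
Given $\Omega'$, the tuple $\Upsilon'$ depends on $\Omega$ only through $X(\cT)$. So the right side equals $\Psi_d(\cS,\cT)$.

Let $\Psi>R$ be the least cut value, and assume $6N\epsilon<\Psi$. By \eqref{eq:count}, a frame with an unchanged cut contributes a factor of at most $2^{n[N\sigma-B(\Psi-6N\epsilon)]}$ to the union bound. Any other frame contributes at most $2^{n[N\sigma+Bh]}$. There are at most $2^{n(LBR+1)}$ messages. The error probability therefore vanishes if $L>2N$ and
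\begin{equation}\label{eq:final}
R+\frac1{LB}+\frac{N\sigma}{B}+\frac{2Nh}{L}<\Big(1-\frac{2N}{L}\Big)(\Psi-6N\epsilon).
\end{equation}
Since $\sigma/B\to2N\epsilon$ as $B\to\infty$, this holds for small $\epsilon$ and large $B$ and $L$.

\subsection{Error probability and rate}
Node $k$ conveys $F_{k,b}$ through its pipe by its number in the conditionally typical set. This takes at most $n(R_{\Fb,k}+\epsilon)$ bits and fails with vanishing probability in the ideal experiment. The seeds and the additional indices are sent with vanishing maximal error probability in at most $\gamma n\sigma$ channel uses per frame. Here $\gamma$ depends only on the network and the feedback rates, and the pipes are used at their own rates.

All decoding and typicality failures have vanishing probability in the ideal experiment, and hence in the reversed one. The actual code coincides with the reversed experiment until the first failure, so its error probability vanishes too. The binning functions and all public and local randomness are independent of the message and of the channel noise. Fixing a good realization gives a deterministic code.

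Appending a fraction $O(\epsilon)$ of idle channel uses restores \eqref{eq:pipe}. The resulting rate is at least $R(1-O(\epsilon))/(1+\gamma\sigma/B)$, which is arbitrarily close to $R$. As $R<\Psi$ was arbitrary, Theorem \ref{th:main} follows. \qed

\section{Special cases of the general bound}\label{sec:special}
Throughout this section $c=1$ and $V_1=X_1$. Unless stated otherwise, $\cG$ is empty, $\alpha_k=0$, and auxiliary variables that do not occur in the given pmf are constant.

\subsection{Proof of Theorem \ref{th:simple}}
For $k\ge2$, let $A_k=F_k$ be independent of all else, with $\alpha_k=H(F_k)=R_{\Fb,k}$. This choice is admissible. The $V_k$, $k\ge2$, are independent given $Q$, so $\Delta\equiv0$. Condition \eqref{eq:up} holds with equality. The label $0$ has no effect, and the value of the cut $(\cS\cup\{1\},\cT\cup\{1\})$ is the right side of \eqref{eq:simple}. \qed

\subsection{Proof of Corollary \ref{cor:Wu}}
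Let $A_k=F_k$ as above, but keep $\alpha_k=0$. Use the descriptions $\Yh_k$ of \eqref{eq:Wpmf} as the coarse descriptions $W_k$, and let the fine descriptions be constant. Then \eqref{eq:up} becomes \eqref{eq:BT}.

Suppose first that all relays are downstream, and take $\cG=\cR$. Give Relay $r$ the layers $(V_0,X_r)$ and $(U_0,U_r)$ in the roles of $V_r$ and $U_r$. Give Receiver $d$ the layer $V_d=X_d$. By \eqref{eq:Wpmf}, a closed set $\cJ$ has
\begin{equation}\label{eq:DeltaW}
\Delta(\cJ)=\mathbf{1}\{0\in\cJ\}\min_{r\in\cR}I(U_0;Y_r|V_0,X_r)+\sum_{r\in\cJ\cap\cR}I(U_r;Y_r|V_0,U_0,X_r)\ge0.
\end{equation}
Each channel input proper is a function of the corresponding $V_k$, so the value of a cut depends only on $\cS$. If $0\notin\cS$, it is the right side of \eqref{eq:Wa} for the set $\cS\setminus\{1\}$. If $0\in\cS$, then $\cR\subseteq\cS$, and it is the right side of \eqref{eq:Wb} for the set $\cS\setminus\{0,1\}$.

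Suppose next that some relay $r$ is not downstream. The law of $Y_r$ depends only on the inputs of nodes in $\cK$, so $I(U_0,U_r;Y_r|V_0,X_r)=0$ by \eqref{eq:Wpmf}. In particular the minimum in \eqref{eq:Wa} is $0$. Take $\cG$ empty and use $(V_0,U_0)$ as $Q$. Downstream relays get the layers $X_r$ and $U_r$. The other relays get $(X_r,U_r)$ and a constant, and the receivers get $V_d=X_d$. Then $\Delta(\cJ)$ is the sum in \eqref{eq:DeltaW}, and every cut value is a right side of \eqref{eq:Wa}.

Finally, assume \eqref{eq:Wfb}. If $R_{\Fb,k}=0$, then $\Yh_k$ is independent of all else given the conditioning variables in \eqref{eq:Wfb}. It can be deleted without changing \eqref{eq:W}. The right side of \eqref{eq:BT} is at most the sum over $\cJ$ of the right sides of \eqref{eq:Wfb}. So \eqref{eq:BT} holds, which proves the last claim. \qed

\subsection{Proof of Corollary \ref{cor:NoFb}}
NNC is Theorem \ref{th:simple} with $V_k=\emptyset$. For the next two bounds we need an observation about pmfs \eqref{eq:pmf} with $\cG$ empty, admissible or not. For $k\in\cK$, the law of $Y_k$ depends only on $X(\cK)$. Thus $U_k-V(\cK)-Z_k$ is a Markov chain, and $H(U_k|Z_k)\ge H(U_k|V(\cK))$. Subadditivity of entropy gives
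\begin{equation}\label{eq:DeltaK}
\Delta(\cK)\le0.
\end{equation}

\emph{Lee and Chung:} Condition \eqref{eq:LCside} says that $\Delta(\cJ)>0$ for all nonempty $\cJ\subseteq[2:N]$. So \eqref{eq:down} holds, and $\cK$ is empty by \eqref{eq:DeltaK}. The choice is therefore admissible, and \eqref{eq:up} is trivial. By the chain rule and the Markov structure of the pmf, the first two terms of \eqref{eq:LC} add up to
\[
I(X_1,V(\cS);U(\Sb)|V(\Sb))+I(X_1,X(\cT);\Yh(\Tb),Y_d|V(\Sb),U(\Sb),X(\Tb)).
\]
The sum over $k$ in \eqref{eq:LC} equals $\kappa(\Sb)-H(V(\Sb))-H(U(\Sb)|X_1,V_2^N)$. Subtracting it from the first term of the last display leaves $\Delta(\Sb)$. Hence the right side of \eqref{eq:LC} is $\Psi_d(\cS\cup\{1\},\cT\cup\{1\})$.

\emph{DDF:} By the same calculation, the DDF expressions are the cut values
\[
\psi_d(\cJ):=\Delta(\cJ)+I(X_1^N;Y_d|V(\cJ),U(\cJ)),\qquad d\in\cJ\subseteq[2:N],
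\]
with $V_k=X_k$. We must arrange admissibility and \eqref{eq:down}. Suppose a nonempty set $\cJ_0\subseteq[2:N]$ has $\Delta(\cJ_0)\le0$. Move $(V(\cJ_0),U(\cJ_0))$ into $Q$, and give these nodes constant layers. Conditioning does not increase the remaining $\kappa_k$. So the new value of $\Delta(\cJ)$ is at least the old value of $\Delta(\cJ\cup\cJ_0)-\Delta(\cJ_0)$. Consequently the new $\psi_d(\cJ)$ is at least the old $\psi_d(\cJ\cup\cJ_0)$, and the least cut value does not decrease. Repeat this with the nodes not yet moved, until every nonempty set of them has $\Delta>0$. Then \eqref{eq:down} holds. By \eqref{eq:DeltaK} the remaining nodes are downstream, so the choice is admissible.

\emph{Theorem 4 of \cite{Wu}:} Use its pmf with $A_k=X_k$ for $k\ge2$, and with its descriptions as the $W_k$. Its constraint (17) implies \eqref{eq:up}, and $\Delta(\cJ)=\sum_{r\in\cJ\cap\cR}I(U_r;Y_r|V_r,X_r)\ge0$. If some relay lies outside $\cS$, the cut value is at least the right side of \cite[(15a)]{Wu} for the set $\cS\setminus\{0,1\}$. Otherwise it is the right side of \cite[(15b)]{Wu}.

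Two changes make the choice admissible without affecting these conclusions. A relay that is not downstream has $I(U_r;Y_r|V_r,X_r)=0$, and we merge $U_r$ into $V_r$. For a node $k$ that is not upstream, constraint (17) forces $I(\Yh_k;Y_k|V_k,U_k,X_k)=0$. We delete its description, merge $X_k$ into $V_k$, and set $A_k=\emptyset$. \qed

\section{Conclusion}
Repeating the selection of dependent codewords in every frame makes distributed decode-forward compatible with feedback, and it lets any node make the selection. The resulting bound contains those of \cite{NNC,DDF,LC,Wu}, exceeds them by an unbounded factor on the gated networks, and is tight for sensing networks. We have not bounded the alphabets of the auxiliary variables, and we do not claim that the bound is tight in general.

\begin{thebibliography}{99}
\bibitem{CE} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, pp. 572--584, 1979.
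\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, pp. 3132--3152, 2011.
\bibitem{DDF} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode-forward for multicast,'' in \emph{Proc. IEEE ISIT}, 2014, pp. 636--640.
\bibitem{LC} S.-H. Lee and S.-Y. Chung, ``Noisy network coding with partial DF,'' arXiv:1505.05435, 2015.
\bibitem{GB} Y. Gabbai and S. I. Bross, ``Achievable rates for the discrete memoryless relay channel with partial feedback configurations,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 11, 2006.
\bibitem{BW} S. I. Bross and M. A. Wigger, ``On the relay channel with receiver--transmitter feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 1, 2009.
\bibitem{JXP} J. Jiang, Y. Xin, and H. V. Poor, ``Achievable rates for discrete memoryless relay channels with generalised feedback,'' \emph{Trans. Emerging Telecommun. Technol.}, 2013.
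\bibitem{Wu} Y. Wu, ``Achievable rates for discrete memoryless multicast networks with and without feedback,'' arXiv:1504.04515, 2015.
\bibitem{LSY} M. Li, O. Simeone, and A. Yener, ``Message and state cooperation in a relay channel when only the relay knows the state,'' arXiv:1102.0768, 2011.
\bibitem{Willems} F. M. J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, pp. 441--445, 1983.
\bibitem{NELH} P. Noorzad, M. Effros, M. Langberg, and T. Ho, ``On the power of cooperation: Can a little help a lot?'' arXiv:1401.6498, 2014.
\bibitem{KEL} O. Kosut, M. Effros, and M. Langberg, ``On the benefit of cooperation in relay networks,'' arXiv:2202.01878, 2022.
\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014; arXiv:1203.0730.
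\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, pp. 1872--1905, 2011.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
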